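\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\mS}{\mathbf{S}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mSig}{\mathbf{\Sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}

\title{How Many Frequencies Does Graphical Model Selection\\ for Time Series Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask methods obtain the conditional independence graph (CIG) of a Gaussian time series as the joint support of the inverse spectral density matrix at finitely many frequencies. Jung, Heckel, B\"olcskei, and Hlawatsch use a regular grid whose size is linear in the ratio of an autocovariance moment to the coherence of the weakest edge. We determine how far this size can be reduced. For bounded node degree, the optimal exponent of the ratio is $3/4$. A jittered grid attains it up to logarithms, and we construct a process for which no set of frequencies does better, even one chosen with full knowledge of the process. If the joint support is replaced by an arbitrary decoder, the optimal exponent is $2/3$. For regular grids it is $1$, and the grid size must also grow linearly with the node degree.
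\end{abstract}

\section{Introduction}

Let $\mathbf{x}[n]\in\mathbb R^p$ be a stationary Gaussian time series with spectral density matrix (SDM) $\mS(\theta)$. Two components are adjacent in its conditional independence graph (CIG) exactly when the corresponding entry of $\mS^{-1}(\theta)$ is nonzero at some frequency \cite{Dahlhaus}. Jung, Heckel, B\"olcskei, and Hlawatsch \cite{JHBH} turned the selection of a sparse CIG into a multitask learning problem. They keep $F$ frequencies, one per task, and seek the joint support of the $F$ inverse matrices. The number of unknowns is proportional to $F$, and the guarantee in \cite{JHBH} presupposes that no edge is lost in passing to these frequencies. We ask how small $F$ can be.

The available answer is \cite[Lemma 2.1]{JHBH}, stated there without proof: a regular grid with $F>\mu/(A\Gamma)$ suffices. Here $\mu$ is the first moment of the autocovariance function (ACF), $A$ bounds the eigenvalues of the SDM from below, and $\Gamma$ is the smallest global partial coherence of an edge. The graphical LASSO in \cite{JHG} refers to this lemma for its choice of $F$, while \cite{Jung} avoids the choice by using a continuum of tasks. The lower bound in \cite{HJG} concerns the number of time samples and uses white processes, for which one frequency suffices. We know of no earlier lower bound on $F$ and no analysis of other placements.

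The closest results come from approximation theory. A scalar function with $\sum_m(1+|m|)|\hat g[m]|\le 1$ can be recovered from $F$ well-placed values with $L^2$ error $F^{-3/2}$, up to logarithms, and this order is optimal \cite{JUV,MSU,Moeller}. This suggests that $(\mu/(A\Gamma))^{2/3}$ tasks should be enough. The suggestion turns out to be wrong, because the ACF moment constrains $\mS$ and not its inverse.

\paragraph*{Contributions:}
Let $s$ be the maximum node degree and $M=s\mu/(A\Gamma)$. We prove matching upper and lower bounds on the worst-case number of frequencies in three settings.
\begin{center}
\begin{tabular}{llcl}
placement & rule for the graph & frequencies & sharp up to\\ \hline
regular & joint support, or any decoder & $M$ & constants\\
optimal & joint support & $M^{3/4}$ & $\log^4M$, for fixed $s\ge2$\\
optimal & any decoder & $M^{2/3}$ & $\log M$
\end{tabular}
\end{center}
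The second line follows from our main result, Theorem~\ref{thm:main}, which gives the separate dependence on $\mu$, $\Gamma$, and $p$. Its lower bound is witnessed by a single process, so random or data-dependent placement cannot beat it. Comparison with the third line shows that the joint-support formulation needs polynomially more frequencies than it takes to identify the graph. The exponent in the third line is that of the scalar theory; we add its transfer to the CIG with the sharp power of $s$. The first line shows that, under the entrywise norm used in \cite{JHG,Jung}, the condition in \cite[Lemma 2.1]{JHBH} lacks a factor of order $s$.

\paragraph*{Outline:}
Section~\ref{sec:problem} defines the process class. Section~\ref{sec:selection} analyzes a jittered grid, and Section~\ref{sec:hard} constructs the processes used in the lower bounds. Section~\ref{sec:results} states and proves the three theorems.

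\section{Problem Formulation}
\label{sec:problem}

All processes are real, centered, stationary, and Gaussian. We write $\mR[m]$ for the ACF,
$\mS(\theta)=\sum_m\mR[m]e^{-j2\pi\theta m}$ for the SDM, and $\mK(\theta)=\mS^{-1}(\theta)$. A pair $k\ne l$ is an edge of the CIG if $K_{kl}\not\equiv0$. Its partial coherence is $\gamma_{kl}=K_{kl}/\sqrt{K_{kk}K_{ll}}$.

Functions of $\theta$ have period $1$. For a scalar function $g$, we denote the Fourier coefficients by $\hat g[m]$, the $L^q[0,1)$ norm by $\|g\|_q$, and the uniform norm by $\|g\|_{\sup}$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest modulus of an entry.\footnote{The norm $\|\cdot\|_\infty$ is not defined in \cite{JHBH}; we follow \cite{JHG,Jung}. For fixed $s$, our bounds also hold for the maximum row sum norm, since that norm defines a smaller class and our examples consist of independent blocks of at most $s+1$ nodes. The statements about growth in $s$ refer to the entrywise norm only.}

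For $\Gamma\in(0,1]$, the class $\cP$ consists of the $p$-dimensional processes whose CIG has maximum degree at most $s$ and which satisfy
\begin{equation}
A\mI\preceq\mS(\theta)\preceq B\mI,\qquad
\sum_m|m|\,\|\mR[m]\|_\infty\le\mu,\qquad
\|\gamma_{kl}\|_1\ge\Gamma\ \text{ for every edge }(k,l).
\end{equation}
We assume $B\ge3A$ and put
\[
W:=s\mu/A,\qquad M:=W/\Gamma .
\]
The letters $c$ and $C$ denote suitably small and suitably large positive constants that depend only on $B/A$. In all proofs we rescale so that $A=1$. Then $|K_{kl}|\le|\gamma_{kl}|\le B|K_{kl}|$. The lower bounds assume
\begin{equation}
2\le s<p,\qquad s\Gamma^2\le c. \label{eq:standing}
\end{equation}
Up to the constant, the second condition is necessary for a node of degree $s$ to exist, because $\sum_l|\gamma_{kl}|^2\le B[\mK^2]_{kk}/K_{kk}\le B/A$.

A set $\Theta$ of frequencies \emph{covers} a process if every edge $(k,l)$ has $K_{kl}(\theta)\ne0$ for some $\theta\in\Theta$. This is the standing assumption \cite[Eq.~(4)]{JHBH}. The set \emph{determines the CIG} if any two processes in $\cP$ whose SDMs agree on $\Theta$ have the same CIG. A set that covers all of $\cP$ also determines the CIG.

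Each column of $\mK$ has at most $s+1$ nonzero entries and Euclidean norm at most $1$. The identity $d\mK/d\theta=-\mK(d\mS/d\theta)\mK$ therefore gives
\begin{equation}
|dK_{kl}/d\theta|\le2\pi(s+1)\mu\le4\pi W. \label{eq:lip}
\end{equation}
We will use two classical facts \cite{Zygmund}. By Jackson's theorem, a $\lambda$-Lipschitz function is uniformly within $C\lambda/L$ of a trigonometric polynomial of degree $L$. By Bernstein's inequality, the uniform norm of such a polynomial is at most twice its largest modulus on $16L$ equally spaced points.

\section{Frequency Selection}
\label{sec:selection}

Our design has a regular part, which controls the short lags, and a random part, which prevents the long lags from aliasing.

\begin{algorithm}
\label{alg}
Given $F\ge4$, draw $\xi_f$ uniformly from $[f/F,(f+1)/F)$, independently for $f=0,\dots,F-1$. Output the set $\Xi$ of the $2F$ frequencies $f/F$ and $\xi_f$.
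\end{algorithm}

Write $\langle g\rangle=F^{-1}\sum_{\theta\in\Xi}g(\theta)$. Let $\Phi_L$ be the Fej\'er kernel, with coefficients $(1-|m|/L)_+$, and let $\omega=2\Phi_{2\lfloor F/4\rfloor}-\Phi_{\lfloor F/4\rfloor}$ be the de la Vall\'ee Poussin kernel. Define
\[
Vg(\theta):=\frac1F\sum_{f=0}^{F-1}g(f/F)\,\omega(\theta-f/F),\qquad g^\circ:=g-Vg .
\]
The regular grid integrates trigonometric polynomials of degree below $F$ exactly. Hence $g^\circ=0$ whenever $g$ has degree at most $F/4$. From $|\omega(\theta)|\le CF(1+F|\theta|)^{-2}$ for $|\theta|\le1/2$ and Young's inequality on $\mathbb Z/F\mathbb Z$, we get, for $q\in\{1,2\}$,
\begin{equation}
\|g^\circ\|_{\sup}\le C\|g\|_{\sup},\qquad
\|Vg\|_q^q+\langle|Vg|^q\rangle\le C\langle|g|^q\rangle . \label{eq:V}
\end{equation}

For a class $\cG$ of functions, let $\cG^\circ=\{g^\circ:g\in\cG\}$. The entropy $H(\cG,t)$ is the logarithm of the least number of sets of uniform diameter at most $t$ whose union contains $\cG$. For matrix functions we use the spectral norm. The first lemma adapts the level-set method of sampling discretization (see, e.g., \cite{DT}) to our design.

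\begin{lemma}
\label{lem:disc}
Let $q\in\{1,2\}$, and let $\cG$ be a class of continuous functions with $\|g^\circ\|_{\sup}\le b$. Let $H$ be nonincreasing on $(0,b]$, with $H(\cG^\circ,t)\le H(t)$ for $b/(2F)\le t\le b$. With probability at least $1-1/F$, all $g\in\cG$ satisfy
\begin{equation}
\|g\|_q^q\le C\langle|g|^q\rangle+\frac CF\int_0^bt^{q-1}\min\{F,H(t)+\log F\}\,dt. \label{eq:disc}
\end{equation}
\end{lemma}

\begin{proof}
Consider the levels $t=b2^{-i}$, $1\le i\le\lceil\log_2F\rceil$. At level $t$, choose at most $e^{H(t)}$ representatives such that every $g^\circ$ is uniformly within $t$ of one of them. For a representative $\tilde g$, let $Z=\{|\tilde g|>2t\}$, and let $X$ count the $\xi_f$ in $Z$. Then $X$ is a sum of independent Bernoulli variables with mean $F|Z|$, so $\mathrm P\{X\le F|Z|/2\}\le e^{-F|Z|/8}$.

Put $u_t=H(t)+2\log F$. It follows that $F|Z|\le2X+8u_t$ except with probability $e^{-u_t}$. With probability at least $1-1/F$, this holds for all levels and representatives. If $\tilde g$ represents $g^\circ$, then $\{|g^\circ|>3t\}\subseteq Z\subseteq\{|g^\circ|>t\}$, and therefore
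\[
\big|\{|g^\circ|>3t\}\big|\le\frac2F\,\#\{f:|g^\circ(\xi_f)|>t\}+\min\{1,8u_t/F\}.
\]
Summing over the levels, we have the pointwise bounds
\[
|g^\circ|^q\le(3b/F)^q+\sum_t(6t)^q\,1\{|g^\circ|>3t\},\qquad
\sum_tt^q\,1\{|g^\circ|>t\}\le2|g^\circ|^q .
\]
Integrate the first, apply the second at the points $\xi_f$, and compare level $t$ with the integral over $[t/2,t]$. This gives \eqref{eq:disc} with $g^\circ$ in place of $g$ on both sides; the term $(3b/F)^q$ is absorbed by the integral. The claim now follows from \eqref{eq:V}.
\end{proof}

For an integer $L\ge1$, let $\cW_L(\mu)$ be the class of functions whose Fourier coefficients are real, vanish for $|m|<L$, and satisfy $\sum_m|m||\hat g[m]|\le\mu$. The next bounds are a standard application of Maurey's empirical method \cite{Pisier}.

\begin{lemma}
\label{lem:maurey}
With $\ell=\log(2+\mu/t)$,
\[
H(\cW_L(\mu),t)\le C\ell^2\Big(\frac{\mu}{Lt}\Big)^2,\qquad
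H(\cW_1(\mu),t)\le C\ell^2\Big(\frac\mu t\Big)^{2/3}.
\]
\end{lemma}

\begin{proof}
For the first bound we may assume $t<2\mu/L$, since otherwise the entropy is zero. Dropping the lags beyond $m_0=\lceil4\mu/t\rceil$ changes $g$ by at most $t/4$. What remains is the mean of a random function with values in $\{0\}\cup\{\pm(\mu/L)e^{-j2\pi m\theta}:|m|\le m_0\}$. Average $k=\lceil C\ell(\mu/(Lt))^2\rceil$ independent copies. By Hoeffding's inequality at $16m_0$ points and Bernstein's inequality, some realization is uniformly within $t/4$ of the mean. There are at most $(4m_0+3)^k$ such averages.

For the second bound, assume $t<2\mu$ and take $L=\lceil(\mu/t)^{2/3}\rceil$. Apply the first bound at scale $t/2$ to the lags $|m|\ge L$. Quantize the other coefficients with step $t/(4L)$, at a cost of at most $CL\ell$.
\end{proof}

We now pass to the inverse SDM. Put
\begin{equation}
\nu:=\min\{1,W/F\},\qquad \Lambda:=s^2\log^4(sF). \label{eq:nu}
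\end{equation}
Let $\cK$ be the set of all functions $K_{kl}$, taken over all edges of all processes in $\cP$ and all $p$. By \eqref{eq:lip}, \eqref{eq:V}, and Jackson's theorem, the functions in $\cK^\circ$ are bounded by $C_0\nu$ for a constant $C_0\ge2$.

\begin{proposition}
\label{prop:entropy}
If $F\ge C$, $W\le F^2$, and $\nu/F\le t\le C_0\nu$, then
\[
H(\cK^\circ,t)\le C\Lambda\big[(\nu/t)^2+(W\nu/t)^{2/3}\big].
\]
\end{proposition}

\begin{proof}
Let $U$ consist of $k$ and its neighbors. Column $k$ of $\mK$ is supported in $U$, so its restriction to $U$ is the corresponding column of $(\mS_{UU})^{-1}$. After reordering and padding with an identity block, $K_{kl}=[\mSig^{-1}]_{12}$. Here $\mSig(\theta)$ has size $s+1$ and satisfies $\mI\preceq\mSig\preceq B\mI$, and each of its entries is a constant in $[-B,B]$ plus a function in $\cW_1(\mu)$. Apply Lemma~\ref{lem:maurey} to each entry at scale $\tau/(s+1)$. The matrix functions with such entries then have entropy at most
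\begin{equation}
Cs^2\big[(W/\tau)^{2/3}\log^2(2+W/\tau)+\log(2+s/\tau)\big] \label{eq:matent}
\end{equation}
at scale $\tau$. Let $L=\lfloor F/(C'\log F)\rfloor\ge1$, where the constant $C'$ is chosen below.

Suppose first that $L<4W$. Then $\nu\ge c/\log F$. Inversion is $1$-Lipschitz on matrices $\succeq\mI$, so \eqref{eq:V} and \eqref{eq:matent} with $\tau=ct$ prove the claim.

Now let $L\ge4W$, so that $\nu=W/F$. Write $\mSig=\mSig_0+\mD$, where $\mSig_0$ contains the lags $|m|<L$. Then
\[
\|\mD\|\le\eta:=2W/L\le\min\{1/2,\,C\nu\log F\},
\]
and $\mI/2\preceq\mSig_0\preceq\beta\mI$ with $\beta=B+1$. Let $\bar\mSig\succeq\mI$ be the coefficient at lag zero. We have
\[
\mSig_0^{-1}=\bar\mSig^{-1}-\mSig_0^{-1}(\mSig_0-\bar\mSig)\bar\mSig^{-1},\qquad\|\mSig_0-\bar\mSig\|\le2W .
\]
On the right, replace $\mSig_0^{-1}$ by the first $\lceil8\beta\log F\rceil$ terms of the series $\beta^{-1}\sum_{i\ge0}(\mI-\mSig_0/\beta)^i$. This changes the right-hand side by at most $2WF^{-3}$. For $C'$ large, the result is a trigonometric polynomial of degree at most $F/4$. Hence
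\[
\big\|([\mSig_0^{-1}]_{12})^\circ\big\|_{\sup}\le C\nu F^{-2}\le t/4 .
\]

It remains to bound the entropy of $\mathbf\Psi:=\mSig^{-1}-\mSig_0^{-1}=-\mSig^{-1}\mD\mSig_0^{-1}$ at scale $ct$. Changing one factor at a time shows that two such functions satisfy
\[
\|\mathbf\Psi-\tilde{\mathbf\Psi}\|\le C\|\mD-\tilde\mD\|+C\eta\|\mSig_0-\tilde\mSig_0\| .
\]
So we need $\mD$ at scale $ct$, but $\mSig_0$ only at the coarser scale $\tau=ct/\eta\ge cF^{-2}$. By Lemma~\ref{lem:maurey}, the cost for $\mD$ is at most $Cs^2(\eta/t)^2\log^2F$. By \eqref{eq:matent}, the cost for $\mSig_0$ is at most $Cs^2[(W\eta/t)^{2/3}\log^2F+\log(sF)]$. Inserting $\eta\le C\nu\log F$ completes the proof.
\end{proof}

The second term in Proposition~\ref{prop:entropy} comes from the multiplication of long lags by short lags in $\mathbf\Psi$. The next section shows that this effect does occur.

\section{Least Favorable Processes}
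\label{sec:hard}

For a finite family of functions, write $\mu\{g_i\}=\sum_m|m|\max_i|\hat g_i[m]|$. The following construction realizes a product of two functions as an edge, while paying only for the sum of their moments. It also spreads the frequency dependence over about $s^2$ entries of the SDM, which reduces the ACF moment by a factor of order $s$.

\begin{proposition}
\label{prop:blocks}
There are constants $c_1,C_1$ for which the following holds under \eqref{eq:standing}. Let $(g_i,h_i)$ be at most $p/(s+1)$ pairs of continuous functions with real Fourier coefficients and modulus at most $1/64$, such that $\mu\{g_i\}+\mu\{h_i\}\le c_1W$. Suppose each pair has one of three types:
\[
\text{(0) }\ g_i=h_i=0;\qquad
\text{(1) }\ h_i=0,\ \|g_i\|_1\ge C_1\Gamma;\qquad
\text{(2) }\ \|g_ih_i\|_1\ge C_1\Gamma .
\]
Then $\cP$ contains a process with one independent block per pair, such that the SDM of block $i$ at $\theta$ is a fixed real-affine function of $(g_i(\theta),h_i(\theta))$. A block of type 1 or 2 has an edge whose entry of $\mK$ has the same zeros as $g_i$ or $g_ih_i$, respectively. This edge is absent from a block of type 0.
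\end{proposition}

\begin{proof}
We construct blocks with eigenvalues in $[1/2,3/2]$, fill the unused nodes with independent white noise of unit variance, and multiply the SDM by $2$ at the end. For a pair $(g,h)$, let
\[
\mX=\begin{pmatrix}1&0&g\\0&1&h\\ \bar g&\bar h&1\end{pmatrix},\qquad\delta=1-|g|^2-|h|^2 .
\]
Both $\|\mX-\mI\|$ and $\|\mX^{-1}-\mI\|$ are at most $1/40$, and
\begin{equation}
[\mX^{-1}]_{12}=g\bar h/\delta,\qquad[\mX^{-1}]_{13}=-g/\delta,\qquad[\mX^{-1}]_{23}=-h/\delta. \label{eq:core}
\end{equation}
For $s\le5$, take $\mX$ as the block and put $d=1$.

For $s\ge6$, let $d=4^\kappa$ be the largest power of $4$ not exceeding $s-2$. The Kronecker power $\mO=(\mI_4-\frac12\mathbf 1\mathbf 1^\top)^{\otimes\kappa}$ is symmetric and orthogonal. Choose three orthonormal vectors in $\{\pm\frac12\}^4$ that are orthogonal to $\mathbf 1$, and let their $\kappa$th Kronecker powers be the columns of $\mQ\in\mathbb R^{d\times3}$. All entries of $\mO$ and $\mQ$ equal $\pm d^{-1/2}$. Moreover, $\mQ^\top\mQ=\mI$ and $\mO\mQ=\mQ$. Put
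\[
\mG=\tfrac9{10}\mI+\tfrac1{10}\mO,\qquad\mY=\mG^{-1}+\mQ(\mX-\mI)\mQ^\top .
\]
The matrix $\mY$ acts as $\mX$ on the range of $\mQ$ and as $\mG^{-1}$ on its orthogonal complement. In particular, $\|\mY-\mI\|\le1/4$. The block and its inverse are
\[
\mS=\begin{pmatrix}\mI&\frac15\mQ^\top\\[1mm] \frac15\mQ&\mY+\frac1{25}\mQ\mQ^\top\end{pmatrix},\qquad
\mK=\begin{pmatrix}\mI+\frac1{25}\mX^{-1}&-\frac15\mX^{-1}\mQ^\top\\[1mm] -\frac15\mQ\mX^{-1}&\mG+\mQ(\mX^{-1}-\mI)\mQ^\top\end{pmatrix}.
\]
The block has $d+3\le s+1$ nodes, and $\|\mS-\mI\|\le\frac15+\frac14+\frac1{25}<\frac12$.

The rows of $\mQ$ have norm $\sqrt{3/d}$. So the entries of $\mQ\mX^{-1}$ have modulus at least $(1-\sqrt3/40)/\sqrt d$, and the off-diagonal entries in the lower right block of $\mK$ have modulus at least
\[
\frac1{10\sqrt d}-\frac3{40d}\ge\frac1{16\sqrt d}.
\]
By \eqref{eq:standing}, all these edges have coherence at least $\Gamma$ at every frequency.

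For every $s$, the pairs among the first three nodes are governed by \eqref{eq:core}. Since $|g|,|h|\ge|gh|$, each of them is either a non-edge or has $\|\gamma_{kl}\|_1\ge\Gamma$, provided $C_1$ is large. The statements about zeros also follow from \eqref{eq:core}.

Finally, the ACF is real. At a lag $m\ne0$, the entries of a block are bounded by
$(|\hat g[m]|+|\hat g[-m]|+|\hat h[m]|+|\hat h[-m]|)/d$.
In both cases $d\ge s/6$. The ACF moment of the whole process, after doubling, is thus at most $24c_1W/s$, which equals $\mu$ for $c_1=1/24$.
\end{proof}

The functions $g_i,h_i$ will be sums of bumps. Let $\varphi(x)=\sin^2(\pi x)$ on $[0,1]$ and $\varphi=0$ elsewhere. For $i\in[L]:=\{1,\dots,L\}$, define
\[
b_{L,i}(\theta):=\varphi(2L|\theta|-i+1),\qquad|\theta|\le1/2 .
\]
These functions are real and even, so their Fourier coefficients are real. They are nonzero on pairwise disjoint sets, and $\|b_{L,i}\|_1=1/(2L)$.

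\begin{lemma}
\label{lem:bumps}
(i) \emph{Selectors.} Let $J\le L$. For every set $I$ contained in $J$ consecutive elements of $[L]$, one can choose signs in $u_I=\sum_{i\in I}\pm b_{L,i}$ so that the family of all these functions has $\mu\{u_I\}\le CL\sqrt J$.

(ii) \emph{Combs.} For integers $J,T\ge1$, the functions $v_\alpha(\theta)=b_{3T,T+\alpha}(J\theta)$, $\alpha\in[T]$, are nonzero on pairwise disjoint sets. They satisfy $\mu\{v_\alpha\}\le CJT$ and $\|b_{J,i}v_\alpha\|_1\ge1/(8JT)$ for all $i\in[J]$.
\end{lemma}

\begin{proof}
(i) Spencer's theorem \cite{Spencer} states that any $n$ linear forms in $n$ variables, with coefficients in $[-1,1]$, are simultaneously at most $C\sqrt n$ in modulus at some sign vector. Apply it, with dummy variables added, to the real and imaginary parts of $\sum_{i\in I}\sigma_ie^{-j2\pi ix}$ at $16J$ equally spaced points $x$. After a shift of the indices, Bernstein's inequality bounds this polynomial by $C\sqrt J$ everywhere.

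The Fourier transform of $\varphi$ satisfies $|\hat\varphi(y)|\le C(1+|y|)^{-3}$, and
\[
\hat b_{L,i}[m]=L^{-1}\,\mathrm{Re}\big\{\hat\varphi(m/(2L))\,e^{-j\pi m(i-1)/L}\big\}.
\]
Hence $|\hat u_I[m]|\le C\sqrt J\,L^{-1}(1+|m|/L)^{-3}$, uniformly in $I$. Multiply by $|m|$ and sum.

(ii) Dilation by $J$ multiplies the moment by $J$, so the moment bound follows from (i) applied to single bumps. On each interval $[(i-1)/(2J),i/(2J)]$, the function $v_\alpha$ has one tooth. The tooth has integral $1/(12JT)$ and lies in the middle third, where $b_{J,i}\ge3/4$. The mirrored interval contributes equally.
\end{proof}

\section{Performance Guarantees and Limits}
\label{sec:results}

With $\nu$ and $\Lambda$ as in \eqref{eq:nu}, define
\begin{equation}
r:=\min\{F,\log p\},\qquad
\psi:=\frac\nu F\Big(\min\{r,W^{2/3}\}+\sqrt r\Big). \label{eq:psi}
\end{equation}
The main result identifies $\psi$ as the coherence below which $F$ tasks can no longer be guaranteed to contain all edges.

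\begin{theorem}
\label{thm:main}
(a) Assume \eqref{eq:standing}, $p\ge(4sF)^2$, and $\Gamma\le c\psi$. Then $\cP$ contains a process that is not covered by any set of $F$ frequencies.

(b) Let $F\ge C$ and $\Gamma\ge C\Lambda\psi$. For each process in $\cP$, with probability at least $1-1/F$, the $2F$ frequencies of Algorithm~\ref{alg} satisfy
\begin{equation}
\langle|\gamma_{kl}|\rangle\ge c\Gamma\quad\text{for every edge }(k,l), \label{eq:stable}
\end{equation}
and hence cover the process. If $\log F\le\log p\le W^{2/3}$, the factor $\Lambda$ can be omitted.

(c) If $F\ge C$ and $\Gamma\ge C\Lambda\psi$ holds with $r=F$, then with probability at least $1-1/F$ one draw satisfies \eqref{eq:stable} for all processes in $\cP$ and all $p$ simultaneously.
\end{theorem}

\begin{proof}
(a) For an integer $1\le J\le\max\{1,r/2\}$, put $T=\lceil2F/J\rceil$, so that $2F\le JT\le3F$. We apply Proposition~\ref{prop:blocks} with one block for each pair $(\alpha,I)$, where $\alpha\in[T]$ and $I\subseteq[J]$ has size $\lceil J/2\rceil$. The number of blocks is at most $2F\cdot2^J\le2F\sqrt p\le p/(s+1)$.

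We give two constructions. Each produces pairwise disjoint sets $Z_{\alpha,i}$, for $\alpha\in[T]$ and $i\in[J]$, such that block $(\alpha,I)$ has an edge whose entry of $\mK$ vanishes outside $\bigcup_{i\in I}Z_{\alpha,i}$. This property suffices. Given $F\le JT/2$ frequencies, there is an $\alpha$ for which they meet at most $J/2$ of the sets $Z_{\alpha,i}$. They therefore miss the edge of some block $(\alpha,I)$.

\emph{A selector alone.} Take $J=\max\{1,\lfloor r/2\rfloor\}$ and the selectors with $L=JT$. In block $(\alpha,I)$, use
\[
g=c\nu J^{-1/2}u_{(\alpha-1)J+I},\qquad h=0 .
\]
Since $\nu F\le W$, Lemma~\ref{lem:bumps} gives the moment condition when $c$ is small. Moreover,
\[
\|g\|_1=c\nu J^{-1/2}\frac{|I|}{2L}\ge c'\frac{\nu\sqrt r}{F}.
\]
Here $Z_{\alpha,i}=\{b_{L,(\alpha-1)J+i}\ne0\}$. This proves (a) when $\sqrt r$ is the larger term in \eqref{eq:psi}, which includes the case $W\le1$.

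\emph{A selector times a comb.} For $W>1$, take $J=\max\{1,\lfloor\frac12\min\{r,W^{2/3}\}\rfloor\}$ and the selectors with $L=J$. In block $(\alpha,I)$, use
\[
g=c\,u_I,\qquad h=c\nu\,v_\alpha .
\]
The two moments sum to at most $cC(J^{3/2}+\nu JT)\le4cCW$, which is at most $c_1W$ for small $c$. Moreover,
\[
\|gh\|_1\ge\frac{c^2\nu|I|}{8JT}\ge c'\frac\nu F\min\{r,W^{2/3}\}.
\]
Here $Z_{\alpha,i}=\{b_{J,i}v_\alpha\ne0\}$. This proves (a) in the remaining case.

(b) Apply Lemma~\ref{lem:disc}, with $q=1$ and $b=C_0\nu$, to the at most $p^2$ edge functions $K_{kl}$ of the process.

If $r\le W^{2/3}$, take $H(t)=2\log p$. The last term in \eqref{eq:disc} is then at most $C\nu(r+\log F)/F\le C\Lambda\psi$. It is at most $C\psi$ if also $p\ge F$.

If $r>W^{2/3}$, then $W\le F^2$. Let $H(t)$ be the minimum of $2\log p$ and the bound of Proposition~\ref{prop:entropy}. The integrand in \eqref{eq:disc} is at most
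\[
\log F+\min\{2r,C\Lambda(\nu/t)^2\}+C\Lambda(W\nu/t)^{2/3}.
\]
Its integral over $(0,C_0\nu)$ is at most $C\nu(\log F+\sqrt{\Lambda r}+\Lambda W^{2/3})\le CF\Lambda\psi$.

In both cases, every edge satisfies
\[
\Gamma/B\le\|K_{kl}\|_1\le C\langle|\gamma_{kl}|\rangle+C\Lambda\psi ,
\]
and \eqref{eq:stable} follows when the constant in the hypothesis is large enough.

(c) If $F\le W^{2/3}$, then $\psi\ge1$ and the hypothesis cannot hold. Otherwise, repeat the second case of (b) for the whole class $\cK$, with $r=F$ and with $H(t)$ given by Proposition~\ref{prop:entropy} alone.
\end{proof}

The bound \eqref{eq:stable} says more than covering. By the Cauchy--Schwarz inequality, the root mean square of $K_{kl}/K_{kk}$ over the tasks is at least $c\Gamma$. This root mean square is the measure of edge strength that enters the sample size in \cite[Theorem 4.1]{JHBH}.

We now specialize Theorem~\ref{thm:main} to two ranges of dimension. Assume \eqref{eq:standing} and $M\ge2$. Let $F^*$ be the least number such that every process in $\cP$ is covered by some set of $F^*$ frequencies.

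If $(CsM)^2\le p\le\exp(W^{2/3})$, then $\psi\asymp\nu r/F$, and the factor $\Lambda$ is not needed. Solving $\psi\asymp\Gamma$ gives
\[
F^*\asymp\min\Big\{\frac{\log p}\Gamma,\ \sqrt{M\log p}\Big\},
\]
with constants that depend only on $B/A$.

If $p$ is unrestricted, then $r=F$. As $F$ passes $W^{2/3}$, $W$, and $W^{4/3}$, the order of $\psi$ changes from $1$ to $W^{2/3}/F$, then to $W^{5/3}/F^2$, and then to $W/F^{3/2}$. For fixed $s$, it follows that $cF_0\le F^*\le C_sF_0\log^4M$, where
\[
F_0=\begin{cases}
W^{2/3}\,\Gamma^{-1},&\Gamma\ge W^{-1/3},\\
W^{5/6}\,\Gamma^{-1/2},&W^{-1}\le\Gamma\le W^{-1/3},\\
W^{2/3}\,\Gamma^{-2/3},&\Gamma\le W^{-1}.
\end{cases}
\]
By part (c), one set of frequencies achieves the upper bound for the whole class. In every regime $M^{2/3}\le F_0\le M^{3/4}$, and $F_0=M^{3/4}$ when $\Gamma=W^{-1/3}$. Thus $3/4$ is the optimal exponent in a condition of the form of \cite[Lemma 2.1]{JHBH}.

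Fewer frequencies suffice if the decoder may infer edges that vanish at all of them.

\begin{theorem}
\label{thm:decoder}
(a) Assume \eqref{eq:standing} and $F\le cM^{2/3}$. Then no set of $F$ frequencies determines the CIG. If also $p\ge(s+1)4^F$, every procedure that reads $\mS(\theta)$ at $F$ frequencies, even adaptively and at random, errs with probability at least $1/2$ on some process in $\cP$.

(b) Let $F\ge C$ and $F/\log F\ge CM^{2/3}$. With probability at least $1-1/F$, any two processes in $\cP$ whose SDMs agree on $\Xi$ to within $cA\Gamma/s$ in each entry have the same CIG.
\end{theorem}

\begin{proof}
(a) Use the selectors with $L=J=2F$ and $|I|=F$, and put $g_I=4C_1\Gamma u_I$. Then $\|g_I\|_1=C_1\Gamma$ and $\mu\{g_I\}\le C\Gamma F^{3/2}\le c_1W$. Also $|g_I|\le1/64$ by \eqref{eq:standing}. Any $F$ frequencies are common zeros of some $g_I$. The blocks $(g_I,0)$ and $(0,0)$ agree there and have different CIGs.

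For the second claim, take one block $(z_Ig_I,0)$ for every $I$, with $z_I\in\{0,1\}$, and fix the procedure's random choices. Given $z$, let $I$ be the first set, in a fixed order, for which $g_I$ vanishes at all frequencies read. Flipping $z_I$ changes the CIG. It changes none of the values read, and hence neither the output nor the set $I$. This pairs up the vectors $z$, and the procedure errs on at least one vector of each pair. Averaging over the random choices proves the claim.

(b) Let $\cG$ be the class of functions with real Fourier coefficients and $\sum_m|m||\hat g[m]|\le2\mu$. The function $g^\circ$ depends only on the lags beyond $F/4$. By \eqref{eq:V} and Lemma~\ref{lem:maurey}, we may apply Lemma~\ref{lem:disc} with $q=2$, $b=C\mu/F$, and $H(t)=C(b/t)^2\log^2F$. Splitting the integral at $t=b/\sqrt F$ gives
\[
\|g\|_2\le C\max_{\theta\in\Xi}|g(\theta)|+C\mu\Big(\frac{\log F}F\Big)^{3/2}\qquad\text{for all }g\in\cG .
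\]
Now let $\mS$ and $\tilde\mS$ agree on $\Xi$ to within $\varepsilon$ in each entry. The entries of $\tilde\mS-\mS$ lie in $\cG$, and $\mK-\tilde\mK=\mK(\tilde\mS-\mS)\tilde\mK$. Row $k$ of $\mK$ and column $l$ of $\tilde\mK$ have norm at most $1$, and each is supported on a fixed set of at most $s+1$ indices. So $|K_{kl}-\tilde K_{kl}|$ is at most the Frobenius norm of a fixed submatrix of $\tilde\mS-\mS$ with at most $(s+1)^2$ entries. Consequently,
\[
\|K_{kl}-\tilde K_{kl}\|_1\le Cs\varepsilon+CW\Big(\frac{\log F}F\Big)^{3/2}<\frac\Gamma B ,
\]
and $(k,l)$ cannot be an edge of just one of the two processes.
\end{proof}

On a regular grid, neither saving is available.

\begin{theorem}
\label{thm:regular}
If $F\ge CM$, the grid $\{0,1/F,\dots,(F-1)/F\}$ covers every process in $\cP$. If \eqref{eq:standing} holds and $F\le cM$, this grid fails to cover some process in $\cP$ and does not determine the CIG.
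\end{theorem}

\begin{proof}
If $K_{kl}$ vanishes on the grid, then \eqref{eq:lip} gives $\|K_{kl}\|_1\le\pi W/F$, which is less than $\Gamma/B$ when $F\ge CM$. For the converse, take $g(\theta)=C_1\Gamma(1-e^{-j2\pi F\theta})$. This function vanishes on the grid, and it satisfies $\|g\|_1\ge C_1\Gamma$ and $\mu\{g\}=C_1\Gamma F\le c_1W$. Compare the blocks $(g,0)$ and $(0,0)$ of Proposition~\ref{prop:blocks}.
\end{proof}

For large $s$, every integer $F$ with $\mu/(A\Gamma)<F\le cs\mu/(A\Gamma)$ thus yields a process that meets the hypothesis of \cite[Lemma 2.1]{JHBH}, read with the entrywise norm, but not its conclusion. This does not contradict \cite[Theorem 4.1]{JHBH}, which assumes covering directly.

Our lower bounds concern point values of the SDM. They hold however long the observation is, but they do not restrict methods that use averages over frequency bands or the continuum of tasks in \cite{Jung}. We have not determined the logarithmic factors, nor the exact dependence of $F^*$ on $s$ when $\log p>W^{2/3}$.

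\end{document}
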